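\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\mh}{\hat{\mathfrak{m}}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}

\title[Analytic Koopman eigenfunctions at saddles]{One analytic Koopman eigenfunction is as hard to guarantee as linearization at saddles with real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kvalheim and Revzen showed that, at a sufficiently smooth hyperbolic sink, a principal Koopman eigenfunction exists and is unique as soon as its own eigenvalue is nonresonant, even if the system cannot be smoothly linearized.
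We show that this gain disappears for analytic vector fields at a saddle with real eigenvalues, in every dimension.
If every analytic vector field with a given linear part of this kind has one local analytic eigenfunction with nonzero exponent, then all of them are analytically linearizable.
The reason is a rigidity theorem with no arithmetic hypothesis: such a saddle $X$ is analytically linearizable whenever $Xu=g$ has a local analytic solution for every analytic $g$ vanishing at the saddle.
We also construct cubic vector fields on $\R^3$ with rationally independent eigenvalues, two of them Diophantine, which have no nonconstant analytic eigenfunction.
Finally, for a diagonalizable and nonresonant linear part, we show that the formal eigenfunction of a Diophantine eigenvalue is Gevrey of every order greater than one, and that this is optimal among Denjoy--Carleman classes.
\end{abstract}

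\maketitle
\tableofcontents

\section{Introduction}
This paper concerns the extent to which one Koopman eigenfunction is easier to obtain than a full set of linearizing coordinates.

At a hyperbolic sink it is much easier.
Let $\lambda=(\lambda_1,\dots,\lambda_n)$ list the eigenvalues of a sufficiently smooth vector field at the sink.
Kvalheim and Revzen \cite[Thm~1, Prop.~6]{KR} proved that a principal eigenfunction with exponent $\lambda_j$ exists, and is determined by its derivative at the sink, provided that $\lambda_j\neq m\cdot\lambda$ for all multi-indices with $|m|\geq2$.
The other eigenvalues may be resonant.
Buza \cite{Buza} extended this to semiflows on Banach spaces and to the analytic category, again for stable equilibria; at unstable ones he obtains continuous eigenfunctions.

At a saddle, $C^\infty$ eigenfunctions are not unique (Remark~\ref{rem:smooth}), so an existence and uniqueness theorem is naturally sought among analytic functions.
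There the standard source of eigenfunctions (see \cite{Mezic}) is the linearization theorem of Siegel and Brjuno \cite{Siegel,Brjuno}, which constrains the small divisors $m\cdot\lambda-\lambda_j$ for \emph{all} $j$.
The Taylor series of one eigenfunction involves the divisors for only \emph{one} $j$.
This suggests that the result of \cite{KR} should have a counterpart at saddles.
We prove that for saddles with real eigenvalues it has none.

\subsection{Nontechnical overview of results}
We answer three questions about analytic vector fields near a saddle with real eigenvalues.
\begin{description}
\item[Weaker hypotheses] Can a condition on the linear part guarantee one analytic principal eigenfunction without guaranteeing analytic linearizability?
\item[One Diophantine eigenvalue] Does the Taylor series of a principal eigenfunction converge if all divisors occurring in it satisfy a Diophantine condition?
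\item[Rate of divergence] If not, how fast can it diverge?
\end{description}
The answer to the first question is no, in every dimension (Proposition~\ref{prop:linear}).
The answer to the second is also no.
We give a family of cubic vector fields on $\R^3$ for which two of the three eigenvalues are Diophantine and almost every member has no nonconstant analytic eigenfunction at all (Example~\ref{ex:cubic}).
For the third, suppose that the linear part is diagonalizable and nonresonant.
Then the coefficients of degree $d$ grow more slowly than every positive power of $d!$, and nothing better is true in general (Theorem~\ref{th:gevrey}).

\subsection{Technical overview of results and organization of the paper}
A change of time from $X$ to $X/(1+g)$ multiplies a formal eigenfunction with exponent $\mu$ by $e^{\mu u}$, where $u$ solves the cohomological equation
\begin{equation}\label{eq:coh}
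Xu=g.
\end{equation}
Thus eigenfunctions can survive all time changes only if \eqref{eq:coh} is always solvable.
Our main result, Theorem~\ref{th:main}, is that at a saddle with real eigenvalues this scalar linear property forces $X$ to be analytically linearizable.
It is a local analytic analogue of Katok's conjecture that cohomology-free flows on closed manifolds are linear (see \cite{Forni}).
To our knowledge it is new for $n\geq3$; the planar case is elementary (Remark~\ref{rem:hard}).

The closest positive result is P\"oschel's theorem \cite{Poschel}, which gives an analytic invariant manifold of a map under a condition on only those divisors that occur in its parameterization.
That is a semiconjugacy \emph{from} a linear system, whereas an eigenfunction is a semiconjugacy \emph{to} one.
Both kinds exist at sinks under partial nonresonance conditions \cite{CFL,KR}.
Example~\ref{ex:cubic} and Remark~\ref{rem:maps} show that they behave differently at saddles.

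The closest negative results are of two types.
Ilyashenko \cite{Ilyashenko} and P\'erez-Marco \cite{PM} used polynomial dependence on parameters to show that divergence, once it occurs, is typical; Lemma~\ref{lem:remez} is an instance of their method.
Divergence caused by Jordan blocks appears in \cite{Yoccoz,DG,Yoshino}; Lemma~\ref{lem:jordan} is a case of this known phenomenon, and the lower bound in Theorem~\ref{th:gevrey} produces it from a diagonal linear part.
Gevrey bounds for formal linearizations in one variable were obtained in \cite{CM}.
The use of holonomy to study a saddle is classical \cite{MM}.
The new step is Lemma~\ref{lem:stable}, which deduces stability of the holonomy from solvability of \eqref{eq:coh}.

We state the two theorems in \S\ref{sec:main}, derive their consequences in \S\ref{sec:app}, and prove them in \S\ref{sec:proofs}.

\subsection{Notation and terminology}
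\subsubsection{Power series}
We let $\N=\{0,1,\dots\}$, write $e_1,\dots,e_n$ for the standard basis, and put $|m|=m_1+\dots+m_n$ for $m\in\N^n$.
The rings of convergent and formal complex power series in $n$ variables are $\Oo\subset\hat\Oo$, with maximal ideals $\mm\subset\mh$.
We write $\|\varphi\|_d$ for the sum of the moduli of the coefficients of $\varphi$ of degree at most $d$.
For an operator preserving all powers of $\mh$, we use the same symbol for the induced norm on $\mh/\mh^{d+1}$.
An analytic change of coordinates alters these norms by a factor of at most $C^d$.

\subsubsection{Vector fields}
A \emph{vector field} is a germ at $0\in\R^n$ of a real analytic vector field $X=\sum X_j\partial_j$ with $X(0)=0$.
We extend it to $\C^n$ and regard it as a derivation.
Its linear part is the matrix $A=\D_0X$, or the corresponding derivation $L$, and $\lambda$ lists the eigenvalues of $A$ with multiplicity.
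A \emph{time change} of $X$ is a field $X/(1+g)$ with $g\in\mm$ real; it has the same linear part.
We call $X$ \emph{analytically linearizable} if $X\Psi=A\Psi$ for some $\Psi\in\Oo^n$ with $\Psi(0)=0$ and $\D_0\Psi=I$.
Taking real parts of coefficients makes such a $\Psi$ real.

\subsubsection{Eigenfunctions}
An \emph{analytic} (resp.\ \emph{formal}) \emph{eigenfunction} with \emph{exponent} $\mu\in\C$ is a nonzero $\varphi\in\Oo$ (resp.\ $\hat\Oo$) with $X\varphi=\mu\varphi$.
As in \cite{KR}, it is \emph{principal} if $\varphi(0)=0$ and $\D_0\varphi\neq0$.

\section{Main results}\label{sec:main}
We need two definitions.

\begin{Def}[Conditions on the spectrum]
The field $X$, or the matrix $A$, is a \emph{saddle with real spectrum} if all $\lambda_j$ are real and nonzero and both signs occur.
The eigenvalue $\lambda_j$ is \emph{nonresonant} if $m\cdot\lambda\neq\lambda_j$ for all $m\in\N^n$ with $|m|\geq2$.
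It is \emph{Diophantine} if there are $\gamma,\tau>0$ with $|m\cdot\lambda-\lambda_j|\geq\gamma|m|^{-\tau}$ for all such $m$.
\end{Def}

If even one eigenvalue is nonresonant, then
\begin{equation}\label{eq:N}
m\cdot\lambda\neq0\qquad\text{for all }m\in\N^n\setminus\{0\}.\tag{N}
\end{equation}

\begin{Def}[Denjoy--Carleman series]
A \emph{weight} is a log-convex sequence $1=M_0\leq M_1\leq\cdots$.
We let $\Oo_M$ consist of the $\varphi\in\hat\Oo$ with $\|\varphi\|_d\leq C^dM_d$ for some $C$ and all $d\geq1$, and we set
\[
\Gamma(M)=\liminf_{d\to\infty}\frac{\log M_d}{d\log d}.
\]
\end{Def}

The weight $M_d=1$ gives $\Oo$, and $M_d=(d!)^\delta$ gives the Gevrey series of order $1+\delta$.

\begin{Th}[Rigidity of saddles with real spectrum]\label{th:main}
Let $X$ be a saddle with real spectrum satisfying \eqref{eq:N}.
The following are equivalent.
\begin{enumerate}
\item[(a)] Every time change of $X$ has a nonconstant analytic eigenfunction.
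\item[(b)] For every $g\in\mm$ there is $u\in\mm$ with $Xu=g$.
\item[(c)] $X$ is analytically linearizable, $A$ is diagonalizable, and $|m\cdot\lambda|\geq\gamma^{|m|}$ for some $\gamma>0$ and all $m\in\N^n\setminus\{0\}$.
\item[(d)] Every time change of $X$ is analytically linearizable.
\end{enumerate}
\end{Th}

\begin{Rem}[The hypotheses]
Condition (b) makes $X$ surjective on each $\mm/\mm^{d+1}$, which implies \eqref{eq:N}.
So (b) implies (c) for every saddle with real spectrum.
In (a), the exponent may depend on the time change and the eigenfunction need not be principal.
Eigenvalues of both signs are essential.
At any hyperbolic sink with flow $\Phi$, (b) holds with $u=-\int_0^\infty g\circ\Phi^t\,dt$.
Hence the sink $\dot x=-x$, $\dot y=-2y+x^2$ satisfies (a) and (b), although it is not even formally linearizable.
\end{Rem}

\begin{Rem}[Where the difficulty lies]\label{rem:hard}
Suppose that $A$ is diagonal and that an invariant hypersurface $\{\chi=0\}$, with $\chi=z_j+O(|z|^2)$ analytic, is known.
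Then $X\chi=(\lambda_j+g)\chi$ with $g\in\mm$, and (b) gives the eigenfunction $\chi e^{-u}$.
For $n=2$ the stable and unstable curves therefore settle the matter.
For $n\geq3$, a hypersurface containing both stable and unstable directions need not exist.
It is governed by the divisors $m\cdot\lambda-\lambda_j$ with $m_j=0$, whereas the formal solution of \eqref{eq:coh} divides only by the numbers $m\cdot\lambda$.
\end{Rem}

\begin{Rem}[Sketch of the proof that (b) implies (c)]
Rescale space by a complex factor $\zeta$, and follow the complex orbits while $z_1$ goes once around the unit circle.
This defines a holonomy map $F$.
From (b) we show that power sums along an orbit of $F$ are determined, up to a small error, by the two ends of the orbit.
This has two consequences: the orbit cannot rise much above its endpoints, and on average over $\zeta$ it cannot fall much below its starting point.
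The height of the endpoint is harmonic in $\zeta$, so together these facts bound the harmonic measure of the parameters for which the orbit escapes.
Koebe's theorem then gives a fixed disk of parameters for which it never escapes.
An invariant volume form controls the elapsed time, and averaging yields the linearization.
\end{Rem}

\begin{Rem}[What is not proved]
The proof uses real spectrum to ensure that the linear part of $F$ is a rotation.
We do not decide whether Theorem~\ref{th:main} holds for general saddles with nonreal eigenvalues, for maps, or for periodic orbits.
\end{Rem}

The second theorem concerns the cubic vector fields
\begin{equation}\label{eq:cubic}
X_b=(1-b\cdot x)\Big(-x_1(1+x_1)\,\partial_1+\sqrt2\,x_2(1+x_2)\,\partial_2+(\lambda_3x_3+x_1x_2)\,\partial_3\Big),\qquad b\in\R^3,
\end{equation}
whose eigenvalues are $\lambda=(-1,\sqrt2,\lambda_3)$.

\begin{Th}[Optimal growth for one Diophantine eigenvalue]\label{th:gevrey}
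Let $M$ be a weight.

\emph{\textbf{Upper bound.}}
Suppose that $\Gamma(M)>0$.
Let $X$ be a vector field with $A$ diagonalizable and all eigenvalues nonresonant.
If $\lambda_j$ is Diophantine, then every formal principal eigenfunction with exponent $\lambda_j$ lies in $\Oo_M$.

\emph{\textbf{Lower bound.}}
Suppose that $\Gamma(M)=0$.
Then there is $\lambda_3\in(0,1)$ such that $-1,\sqrt2,\lambda_3$ are rationally independent, the eigenvalues $-1$ and $\sqrt2$ are Diophantine with $\tau=5$, and for almost every $b$ no formal principal eigenfunction of $X_b$ with exponent $-1$ or $\sqrt2$ lies in $\Oo_M$.
\end{Th}

\section{Applications}\label{sec:app}
Besides the two theorems, this section uses the preliminary lemmas of \S\ref{sec:prelim}.

\subsection{Conditions on the linear part}
The hypotheses of \cite{KR}, apart from smoothness, are conditions on the linear part.
The next result shows that, for saddles with real spectrum, any such condition which guarantees one analytic principal eigenfunction guarantees all of them.

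\begin{Prop}[One eigenfunction versus linearization]\label{prop:linear}
Let $A\in\R^{n\times n}$ be a saddle with real spectrum.
If every vector field with linear part $A$ has an analytic eigenfunction with nonzero exponent, then $A$ is diagonalizable and every vector field with linear part $A$ is analytically linearizable.
\end{Prop}

\begin{proof}
By Theorem~\ref{th:main} it suffices to prove \eqref{eq:N}.
Suppose that it fails.
Write $L=S+N$ with $S$ diagonal and $N$ nilpotent, in coordinates forming Jordan chains $x,Nx,N^2x,\dots$.
Every eigenvalue belongs to the head $x$ of some chain, so there is a nonconstant monomial $g$ in the heads with $Sg=0$.
Give the coordinate $N^rx$ the weight $1+r(1+\deg g)$.
Multiplication by $g$ raises weights by $\deg g$, the derivation $N$ raises them by $1+\deg g$, and both commute with $S$.

Let $L\varphi=\mu(1+g)\varphi$ with $\mu\neq0$.
The part $\varphi_\nu$ of $\varphi$ on which $S$ acts by $\nu$ satisfies
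$(\nu-\mu)\varphi_\nu=\mu g\varphi_\nu-N\varphi_\nu$.
The terms of lowest weight show that $\varphi_\nu=0$, whether or not $\nu=\mu$.
Thus $L/(1+g)$ has no eigenfunction with nonzero exponent, a contradiction.
\end{proof}

\subsection{Polynomial saddles without analytic eigenfunctions}
For rationally independent eigenvalues, an $n$-parameter family of time changes is enough to destroy all eigenfunctions.

\begin{Prop}[Affine time changes]\label{prop:affine}
Let $X$ be a saddle with real spectrum and rationally independent eigenvalues.
If $X$ is not analytically linearizable, then for almost every $b\in\R^n$ the field $(1-b\cdot x)X$ has no nonconstant analytic eigenfunction.
\end{Prop}

\begin{proof}
Write $1-b\cdot x=1/(1+g_b)$, and suppose that the conclusion fails.
By Lemma~\ref{lem:formal}, only countably many exponents can occur and the formal eigenspaces have dimension at most one.
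Hence there are $\mu\neq0$, a nonzero $\phi\in\hat\Oo$, and a set $E$ of positive outer measure such that $\varphi_b=\phi e^{\mu Rg_b}$ converges for all $b\in E$.
Fix $b_0\in E$.
For $b\in E$, the series $y=R(g_b-g_{b_0})$ solves $\varphi_b-\varphi_{b_0}e^{\mu y}=0$, so it converges by Lemma~\ref{lem:artin}.
Lemma~\ref{lem:remez} with $M_d=1$ and Lemma~\ref{lem:baire} now give condition (b).
By Theorem~\ref{th:main}, $X$ is analytically linearizable, a contradiction.
\end{proof}

To apply this to \eqref{eq:cubic}, we need a spectrum in which only the third eigenvalue has very small divisors.

\begin{Lem}\label{lem:arith}
Let $1=n_1<n_2<\cdots$ be odd integers with $n_{r+1}\geq2n_r$.
Put $H_r=(1+\sqrt2)^{n_r}$, $\lambda_3=\sum_rH_r^{-1}\in(0,1)$, and $\lambda=(-1,\sqrt2,\lambda_3)$.
There are integers $p_r,q_r\geq1$, depending only on $n_1,\dots,n_r$, such that
\begin{equation}\label{eq:approx}
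p_r+q_r\sqrt2\leq2H_r,\qquad 0<\epsilon_r:=\lambda_3+p_r-q_r\sqrt2\leq2/H_{r+1}.
\end{equation}
The entries of $\lambda$ are rationally independent, and $|m\cdot\lambda-\lambda_j|\geq|m|^{-5}/864$ for $j\in\{1,2\}$ and $|m|\geq2$.
\end{Lem}

\begin{proof}
Write $H_1+\dots+H_r=p_r+q_r\sqrt2$.
Since the exponents are odd, Galois conjugation gives $H_1^{-1}+\dots+H_r^{-1}=q_r\sqrt2-p_r$.
Now \eqref{eq:approx} follows from $H_{r+1}\geq H_r^2\geq2H_r$.

For $k\in\Z^3$, set $P=k_1+k_3p_r$, $Q=k_2+k_3q_r$, and $\|k\|=\sum|k_j|$.
Then $k\cdot\lambda=Q\sqrt2-P+k_3\epsilon_r$.
If $(P,Q)\neq0$, then $|2Q^2-P^2|\geq1$, and so
\begin{equation}\label{eq:norm}
|Q\sqrt2-P|\geq\frac1{|Q\sqrt2+P|}\geq\frac1{2H_r\|k\|}.
\end{equation}
If $k\neq0$ and $k\cdot\lambda=0$, then $k_3\neq0$ and $Q\sqrt2-P=-k_3\epsilon_r\neq0$.
This contradicts \eqref{eq:approx} and \eqref{eq:norm} for large $r$.

Finally let $k=m-e_j$ with $j\in\{1,2\}$ and $|m|\geq2$.
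As $k_3\geq0$, we have $P+Q\geq|m|-1>0$; also $\|k\|\leq\frac32|m|$.
Take the least $r\geq1$ with $H_{r+1}\geq144|m|^4$.
Then $H_r\leq144|m|^4$ and $H_{r+1}/H_r\geq H_{r+1}^{1/2}\geq12|m|^2$.
Therefore
\[
|k\cdot\lambda|\geq\frac1{3H_r|m|}-\frac{2|m|}{H_{r+1}}\geq\frac1{6H_r|m|}\geq\frac1{864|m|^5}.\qedhere
\]
\end{proof}

\begin{Ex}[Two Diophantine eigenvalues and no eigenfunction]\label{ex:cubic}
Take $n_{r+1}=3^{n_r}$, so that
\[
\lambda_3=\theta+\theta^3+\theta^{27}+\theta^{3^{27}}+\cdots,\qquad\theta=\sqrt2-1.
\]
In the coordinates $z=\big(\frac{x_1}{1+x_1},\frac{x_2}{1+x_2},x_3\big)$, the field \eqref{eq:cubic} with $b=0$ is
\begin{equation}\label{eq:skew}
X_0=-z_1\partial_1+\sqrt2\,z_2\partial_2+\Big(\lambda_3z_3+\sum_{p,q\geq1}z_1^pz_2^q\Big)\partial_3.
\end{equation}
Up to a scalar, its only formal eigenfunction with exponent $\lambda_3$ is
\[
z_3+\sum_{p,q\geq1}\frac{z_1^pz_2^q}{\lambda_3+p-q\sqrt2}.
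\]
By \eqref{eq:approx}, this series has a coefficient of size at least $H_{r+1}/2$ in degree at most $2H_r$.
Since $3>1+\sqrt2$, we have $(\log H_{r+1})/H_r\to\infty$, so the series diverges and $X_0$ is not analytically linearizable.
By Proposition~\ref{prop:affine}, \emph{for almost every $b$ the cubic field $X_b$ has no nonconstant analytic eigenfunction, although its eigenvalues $-1$ and $\sqrt2$ are Diophantine.}

Dimension three is the least possible.
For a planar saddle, if one eigenvalue is Diophantine then so is the other, and Siegel's theorem applies.
\end{Ex}

\begin{Rem}[Maps and periodic orbits]\label{rem:maps}
The example transfers to the other settings of \cite{KR}.
The numbers $e^{m\cdot\lambda}$ are distinct, so in formal linearizing coordinates every formal eigenfunction of the time-one map of $X_b$ is a monomial, hence an eigenfunction of $X_b$.
For almost every $b$, this map therefore has no nonconstant analytic eigenfunction.
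Likewise $X_b+\partial_\vartheta$ on $\R^3\times S^1$ has a hyperbolic periodic orbit near which every analytic eigenfunction depends on $\vartheta$ alone, since its nonzero Fourier coefficients are eigenfunctions of $X_b$.
\end{Rem}

\begin{Rem}[Smooth and quasianalytic eigenfunctions]\label{rem:smooth}
Sternberg's theorem \cite{Sternberg} gives $C^\infty$ linearizing coordinates $y$ for every $X_b$ in Example~\ref{ex:cubic}.
The resulting eigenfunctions are not determined by their Taylor series, since one may add $y_1\exp(-|y_1|^{-\sqrt2}|y_2|^{-1})$ to $y_1$.
Uniqueness does hold in a quasianalytic Denjoy--Carleman class.
Such a class contains no Gevrey class of order greater than one, so its weight has $\Gamma(M)=0$.
By Theorem~\ref{th:gevrey}, a Diophantine eigenvalue then need not have a principal eigenfunction in the class.
\end{Rem}

\section{Proofs of the main results}\label{sec:proofs}
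\subsection{Preliminaries}\label{sec:prelim}
In this subsection $X$ is any vector field satisfying \eqref{eq:N}.

\begin{Lem}[Formal eigenfunctions]\label{lem:formal}
The map $X\colon\mh\to\mh$ is bijective, and its inverse $R$ preserves every $\mh^d$.
The space $E_\mu=\{\phi\in\hat\Oo:X\phi=\mu\phi\}$ satisfies
\[
\dim E_\mu\leq\#\{m\in\N^n:m\cdot\lambda=\mu\}<\infty,
\]
and $E_0=\C$.
The corresponding space for $X/(1+g)$ is $e^{\mu Rg}E_\mu$.
\end{Lem}

\begin{proof}
On homogeneous polynomials of degree $d$, the eigenvalues of $L$ are the $m\cdot\lambda$ with $|m|=d$, and $X-L$ raises the order.
This gives the first claim, and passing to lowest-order terms gives the bound on $\dim E_\mu$.
By Dickson's lemma, an infinite subset of $\N^n$ contains distinct $m,m'$ with $m'-m\in\N^n$, so \eqref{eq:N} makes the bound finite.
The last claim follows from $(X-\mu(1+g))(e^{\mu Rg}\phi)=e^{\mu Rg}(X-\mu)\phi$.
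\end{proof}

\begin{Lem}\label{lem:baire}
Condition \textup{(b)} holds if and only if $\|R\|_d\leq C^d$ for some $C$ and all $d\geq1$.
\end{Lem}

\begin{proof}
Sufficiency is clear.
Conversely, (b) implies that the Banach space of $g\in\mm$ with summable coefficients is the union over $j\in\N$ of the closed, convex, symmetric sets $\{g:\|Rg\|_d\leq j^d\text{ for all }d\geq1\}$.
By Baire's theorem, one of them contains a ball about $0$.
\end{proof}

\begin{Lem}\label{lem:artin}
Let $G(z,y)$ be a nonzero convergent series in $n+1$ variables.
If $u\in\mh$ and $G(z,u(z))=0$, then $u$ converges.
\end{Lem}

\begin{proof}
Artin's approximation theorem \cite{Artin} gives convergent roots agreeing with $u$ to any prescribed order.
Each root $v\in\mh$ gives a prime factor $y-v$ of $G$ in the factorial ring $\C[[z,y]]$.
So there are only finitely many roots, and $u$ is one of the convergent ones.
\end{proof}

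\begin{Lem}\label{lem:remez}
Let $g_b=(1-b\cdot x)^{-1}-1$, fix $g_*\in\mm$, and let $M$ be a weight.
If $R(g_b-g_*)\in\Oo_M$ for a set of $b\in\R^n$ of positive outer measure, then $\|R\|_d\leq C^dM_d$ for some $C$ and all $d\geq1$.
\end{Lem}

\begin{proof}
For some $j$, the compact set
\[
E=\{b\in[-j,j]^n:\|R(g_b-g_*)\|_d\leq j^dM_d\text{ for all }d\geq1\}
\]
has positive measure.
By the Remez inequality in several variables \cite{BG}, a polynomial $P$ of degree at most $d$ satisfies $\sup_{[-j,j]^n}|P|\leq C_1^d\sup_E|P|$, with $C_1$ depending only on $E$ and $j$.
Its coefficients are therefore at most $C_2^d\sup_E|P|$.
Apply this to the coefficient $P(b)$ of $x^\beta$ in $R(g_b-g_*)$, which has degree at most $|\beta|$.
For $m\neq0$, the coefficient of $b^m$ in $P$ is $|m|!/m!\geq1$ times the coefficient of $x^\beta$ in $Rx^m$.
Summing over $|\beta|\leq d$ gives the claim.
\end{proof}

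\subsection{Proof of Theorem~\ref{th:main}}
\subsubsection{The implications other than \textup{(b)}$\Rightarrow$\textup{(c)}}
Assume (c).
In diagonal linearizing coordinates $Rz^m=z^m/(m\cdot\lambda)$, so $Rg$ converges for every $g\in\mm$.
The functions $z_je^{\lambda_jRg}$ linearize $X/(1+g)$, which proves (d).
Composing a left eigenvector of $A$ with a linearization shows that (d) implies (a).

Assume (a).
It suffices to prove that $u=Rg$ converges for real $g\in\mm$.
For each $t\in\R$, choose a nonconstant analytic eigenfunction $\varphi_t$ of $X/(1+tg)$.
By Lemma~\ref{lem:formal}, infinitely many of them have the same exponent $\mu\neq0$, and for these $\varphi_te^{-t\mu u}$ lies in the finite-dimensional space $E_\mu$.
Hence there is a nontrivial relation $\sum_jc_j\varphi_{t_j}e^{-t_j\mu u}=0$ with distinct $t_j$.
The series $\sum_jc_j\varphi_{t_j}(z)e^{-t_j\mu y}$ is nonzero because distinct exponentials are linearly independent.
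Lemma~\ref{lem:artin} shows that $u$ converges, which proves (b).

For the rest of the proof we assume (b) and prove (c).

\subsubsection{The linear part}
\begin{Lem}\label{lem:jordan}
The matrix $A$ is diagonalizable.
\end{Lem}

\begin{proof}
Otherwise there are linear coordinates including $x,y,v$ with $Lx=\alpha x$, $Ly=\alpha y+x$, and $Lv=\alpha'v$, where $\alpha\alpha'<0$.
For $k\geq1$, let $l=\lfloor k|\alpha/\alpha'|\rfloor$ and $\delta=k\alpha+l\alpha'$, so that $0<|\delta|\leq|\alpha'|$.
On the span of the monomials $x^jy^{k-j}v^l$ we have $L=\delta+x\partial_y$.
Thus the coefficient of $x^kv^l$ in $R(y^kv^l)$ is $(-1)^kk!/\delta^{k+1}$.
For large $k$ this contradicts Lemma~\ref{lem:baire}.
\end{proof}

Choose linear coordinates with $L=\sum\lambda_jz_j\partial_j$.
After reordering them and multiplying $X$ by a positive constant, we may assume that $\lambda_1=-1$ and $\lambda_2>0$.
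Fix $C\geq1$ with $\|R\|_d\leq C^d$.
The coefficient of $z^m$ in $Rz^m$ is $1/(m\cdot\lambda)$, so $|m\cdot\lambda|\geq C^{-|m|}$.
It remains to linearize $X$.

\subsubsection{A cohomological equation for the holonomy}
Substitute $z=\zeta e^w=(\zeta e^{w_1},\dots,\zeta e^{w_n})$, where $\zeta\in\C$ is a parameter that we usually omit from the notation.
Then
\[
X=\sum_jf_j\,\partial_{w_j},\qquad f_j(\zeta,w)=\frac{X_j(\zeta e^w)}{\zeta e^{w_j}}.
\]
On any region where $\re w$ is bounded, $f_j$ is holomorphic for small $\zeta$, including $\zeta=0$, and $f_j=\lambda_j+O(\zeta)$ uniformly.
Put $h=1/f_1$ and $Y=hX$, and let $W^s$ be the complex-time flow of $Y$.
The first component of $W^s(w)$ is $w_1+s$.
At $\zeta=0$ we have $h=-1$ and $W^s(w)=w-s\lambda$.
The \emph{holonomy} is $F=W^{2\pi i}$.

Let $\mathcal A=\{e_2\}\cup\{e_j+Ne_2:3\leq j\leq n\}$, where $N\in\N$ is so large that $a\cdot\lambda>0$ for all $a\in\mathcal A$.
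Each $a\cdot\lambda$ is irrational, because $a\cdot\lambda=p/q$ would give $(qa+pe_1)\cdot\lambda=0$.
Together with $e_1$, the set $\mathcal A$ is a basis of $\R^n$, so $\re w$ is bounded on
\[
B_K=\{w\in\C^n:\re w_1=0,\ |\re(a\cdot w)|\leq K\text{ for all }a\in\mathcal A\}.
\]
For a given $a\in\mathcal A$ we write
\[
\omega=a\cdot\lambda,\qquad p(w)=e^{a\cdot w},\qquad\xi=p\circ W^{\pi i},\qquad\eta=h\circ W^{\pi i}.
\]
In the next lemma it is essential that $c$ does not depend on $K$.

\begin{Lem}\label{lem:transfer}
There is $c>0$ such that for every $K>1$ there is $\epsilon>0$ with the following property.
For all $a\in\mathcal A$ and $k\geq1$ there is a function $U_k$ such that $U_k,F,\xi,\eta$ are holomorphic near $\{|\zeta|\leq\epsilon\}\times B_K$, and on this set:
\begin{enumerate}
\item[(i)] $|U_k|\leq(e^c|p|)^k$, $\ |\xi|\geq|p|/e$, and $\re\eta<0$;
\item[(ii)] $|U_k(Fw)-U_k(w)-\eta(w)\xi(w)^k|\leq8e^{-Kk}$ whenever $Fw\in B_K$;
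\item[(iii)] at $\zeta=0$, the function $U_k$ is a constant multiple of $p^k$.
\end{enumerate}
\end{Lem}

\begin{proof}
\textit{Choice of $\epsilon$.}
Choose $\sigma\geq1$ with $\omega\sigma\geq2K+1$ for all $a\in\mathcal A$, and let $\Pi$ be the rectangle $|\re s|\leq\sigma$, $0\leq\operatorname{Im}s\leq2\pi$.
For small $\epsilon$, the flow $W^s(w)$ is defined for $|\zeta|\leq\epsilon$, $w\in B_K$, and $s\in\Pi$.
It stays in a region $\max_j|\re w_j|\leq K'$, with $K'$ independent of $\epsilon$, and satisfies
\begin{equation}\label{eq:close}
|h(W^sw)+1|\leq\tfrac12,\qquad|a\cdot(W^sw-w+s\lambda)|\leq1.
\end{equation}
This proves the claims about $\xi$ and $\eta$.

For $m\in\N^n\setminus\{0\}$, let $v_m(w)=\zeta^{-|m|}(Rz^m)(\zeta e^w)$, so that $Yv_m=he^{m\cdot w}$.
We have $R=\sum_{r\geq0}(-L^{-1}(X-L))^rL^{-1}$, and each monomial of $X-L$ shifts exponents by a vector $\beta-e_j$ with $\beta\in\N^n$ and $|\beta|\geq2$.
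Hence, if $z^{m+\ell}$ occurs in $Rz^m$ and $d=\sum\ell_j$, then the negative entries of $\ell$ have total modulus at most $d$.
In particular $\sum|\ell_j|\leq3d$.
On the region above it follows that
\begin{equation}\label{eq:vm}
|v_m(w)|\leq C^{|m|}|e^{m\cdot w}|\sum_{d\geq0}(6d+1)^n\big(C\epsilon e^{3K'}\big)^d\leq2C^{|m|}|e^{m\cdot w}|,
\end{equation}
after decreasing $\epsilon$ independently of $m$.

\textit{Definition of $U_k$.}
Let $J=\lceil2\omega k\rceil$ and $G_w(s)=h(W^sw)\,p(W^sw)^k$.
Define
\begin{align*}
S_k(w)&=\sum_{l=0}^{J-1}(-1)^le^{-lw_1}v_{ka+le_1}(w),\\
I_k(w)&=\int_0^\sigma\frac{G_w(s)}{1+e^s}\,ds-\int_0^{-\sigma}\frac{G_w(s)(-e^s)^J}{1+e^s}\,ds,
\end{align*}
and $U_k=(S_k+I_k)/(2\pi i)$.
At $\zeta=0$ we have $v_m=e^{m\cdot w}/(m\cdot\lambda)$ and $G_w(s)=-p(w)^ke^{-\omega ks}$, which gives (iii).
By \eqref{eq:close}, the quantity
\begin{equation}\label{eq:decay}
2\,(e|p(w)|)^k\,e^{-\omega k|\re s|}
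\end{equation}
bounds $|G_w(s)|$ on the right half of $\Pi$ and bounds $|G_w(s)e^{Js}|$ on the left half.
Thus $|I_k|\leq4(e|p|)^k/\omega$.
By \eqref{eq:vm}, $|S_k|\leq2JC^{k|a|+J}|p|^k$.
This proves (i), with $c$ depending only on $C$, $\mathcal A$, and $\lambda$.

\textit{The functional equation.}
The factor $e^{-lw_1}$ has the same value at $w$ and $Fw$.
Integrating $Yv_m=he^{m\cdot w}$ and summing a geometric series therefore gives
\[
S_k(Fw)-S_k(w)=\int_0^{2\pi i}G_w(s)\,\frac{1-(-e^s)^J}{1+e^s}\,ds.
\]
Let $\Pi_+$ and $\Pi_-$ be the paths from $0$ to $2\pi i$ along the right and left halves of $\partial\Pi$.
Move the integral to $\Pi_+$, split it into two terms, and move the second to $\Pi_-$.
This crosses the simple pole at $s=\pi i$, and the result is
\[
\int_{\Pi_+}\frac{G_w(s)}{1+e^s}\,ds-\int_{\Pi_-}\frac{G_w(s)(-e^s)^J}{1+e^s}\,ds+2\pi i\,G_w(\pi i).
\]
Since $G_w(s+2\pi i)=G_{Fw}(s)$, the horizontal sides contribute $I_k(w)-I_k(Fw)$.
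On the vertical sides $|1+e^s|\geq\frac12$, so by \eqref{eq:decay} they contribute at most $16\pi e^{(1+K-\omega\sigma)k}\leq16\pi e^{-Kk}$ in modulus.
As $G_w(\pi i)=\eta(w)\xi(w)^k$, this proves (ii).
\end{proof}

\subsubsection{Stability of the holonomy}
Fix $K=1+2n(3c+1)$ and the corresponding $\epsilon$.

\begin{Lem}\label{lem:stable}
If $|\zeta|<\epsilon/16$ and $w^0\in B_1$, then $w^t=F^t(w^0)$ is defined and lies in $B_K$ for all $t\in\N$.
\end{Lem}

\begin{proof}
\textit{Parameter domains.}
Fix $w^0$ and regard $w^t$ as a function of $\zeta$.
Let $D_0=\{|\zeta|<\epsilon\}$.
Inductively, let $D_{t+1}$ be the component containing $0$ of
\[
\{\zeta\in D_t:|\re(a\cdot w^{t+1}(\zeta))|<K\text{ for all }a\in\mathcal A\}.
\]
This set contains $0$ because $\re w^{t+1}(0)=\re w^0$.
By the maximum principle for harmonic functions, every $D_t$ is simply connected.

Fix $T\geq1$.
The maps $w^0,\dots,w^T$ are holomorphic on $D_T$ and continuous on $\overline{D_T}$, with values in $B_K$.
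Let $\nu$ be the harmonic measure of $D_T$ seen from $0$.
Fix $a\in\mathcal A$, and put
\[
P=|p(w^0)|\in[e^{-1},e],\qquad y_t=\re\big(a\cdot(w^t-w^0)\big),\qquad\xi_t=\xi(w^t),\qquad\eta_t=\eta(w^t).
\]
Thus $|p(w^t)|=Pe^{y_t}\geq e^{-K}$.
Each $y_t$ is harmonic and vanishes at $\zeta=0$, and $y_0\equiv0$.
Summing Lemma~\ref{lem:transfer}(ii) along the orbit gives, on $\overline{D_T}$,
\begin{equation}\label{eq:sum}
\Big|U_k(w^t)-U_k(w^0)-\sum_{r<t}\eta_r\xi_r^k\Big|\leq8Te^{-Kk}\qquad(0\leq t\leq T,\ k\geq1).
\end{equation}
Below, maxima and minima over $t$ are taken over $0\leq t\leq T$, and $y^\pm=\max(\pm y,0)$.

\textit{The orbit does not rise much above its endpoints.}
Fix $\zeta\in\overline{D_T}$.
By \eqref{eq:sum} and Lemma~\ref{lem:transfer}(i),
\[
\Big|\sum_{r<T}\eta_r\xi_r^k\Big|\leq(2+8T)\big(Pe^{c+y_T^+}\big)^k\qquad(k\geq1).
\]
These sums are the Taylor coefficients of $\sum_{r<T}\eta_r/(1-\xi_rx)$.
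This rational function has a pole at every $1/\xi_r$, since $\re\eta_r<0$ rules out cancellation.
Hence $|\xi_r|\leq Pe^{c+y_T^+}$ for $r<T$.
Since $|\xi_r|\geq Pe^{y_r-1}$, we obtain
\begin{equation}\label{eq:up}
\max_ty_t\leq1+c+y_T^+\qquad\text{on }\overline{D_T}.
\end{equation}

\textit{On average, the orbit does not fall much below its starting point.}
Write $\prod_{r<T}(x-\xi_r)=\sum_{l=0}^Tq_l(\zeta)x^l$, and define
\[
V_k(\zeta)=\sum_{l=0}^Tq_l(\zeta)\,U_{k+l}(\zeta,w^0).
\]
This function is holomorphic on $D_T$ and continuous on its closure.
We have $\sum_lq_l\xi_r^{k+l}=0$ for every $r<T$.
So by \eqref{eq:sum}, replacing $U_{k+l}(w^0)$ by $U_{k+l}(w^t)$ in the definition changes $V_k$ by $O(e^{-Kk})$, for any $t\leq T$.
Choosing at each $\zeta$ the $t$ that minimizes $y_t$, we get
\begin{equation}\label{eq:V}
|V_k|\leq C_T\,P^k\exp\big(k(c+\min_ty_t)\big)\qquad\text{on }\overline{D_T},
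\end{equation}
with $C_T$ independent of $k$ and $\zeta$.

Now take $\zeta=0$ and put $\Theta=e^{-2\pi i\omega}$.
Then $\eta_0=-1$ and $|\xi_0|=P$, and Lemma~\ref{lem:transfer}(iii) gives $U_k(w^1)=\Theta^kU_k(w^0)$.
Since $e^{-K}<P$, \eqref{eq:sum} with $t=1$ becomes
\[
(1-\Theta^k)\,U_k(w^0)=\xi_0^k\,(1+o(1))\qquad(k\to\infty).
\]
Because $\omega$ is irrational, the points $\Theta^{-l}$ are distinct.
As $q_T=1$, the rational function
\[
Q(x)=\sum_{l=0}^T\frac{q_l(0)\,\xi_0^l}{1-\Theta^lx}
\]
is not identically zero.
Choose $x_*$ on the unit circle, different from $\Theta^{-l}$ for $0\leq l\leq T$, with $Q(x_*)\neq0$.
Choose a sequence $k\to\infty$ along which $\Theta^k\to x_*$.
Along it, $|V_k(0)|/P^k\to|Q(x_*)|>0$.
Insert \eqref{eq:V} into the inequality $\log|V_k(0)|\leq\int\log|V_k|\,d\nu$, divide by $k$, and pass to the limit.
The constant $C_T$ disappears, and we are left with
\begin{equation}\label{eq:down}
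\int\max_t(-y_t)\,d\nu\leq c.
\end{equation}

\textit{The domains do not shrink to a point.}
Since $\int y_T\,d\nu=y_T(0)=0$, \eqref{eq:down} gives $\int y_T^+\,d\nu=\int y_T^-\,d\nu\leq c$.
With \eqref{eq:up} and \eqref{eq:down}, this yields
\[
\int\max_t|y_t|\,d\nu\leq3c+1\qquad\text{for each }a\in\mathcal A.
\]
At a point of $\partial D_T$ with $|\zeta|<\epsilon$, we have $|y_t|\geq K-1$ for some $t\leq T$ and some $a\in\mathcal A$.
The set of these points therefore has $\nu$-measure at most $n(3c+1)/(K-1)=\frac12$.

Let $r_T\leq\epsilon$ be the distance from $0$ to $\partial D_T$.
The logarithm of the conformal radius of $D_T$ at $0$ equals $\int\log|\zeta|\,d\nu$, and by Koebe's one-quarter theorem this radius is at most $4r_T$.
Hence $\log(4r_T)\geq\frac12\log\epsilon+\frac12\log r_T$, that is, $r_T\geq\epsilon/16$.
This holds for every $T$, which proves the lemma.
\end{proof}

\subsubsection{From the holonomy to the flow}
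\textit{The elapsed time.}
The $X$-time along the orbit from $w^0$ to $w^t$ is
\[
\tau_t=\int_0^{2\pi it}h(W^sw^0)\,ds.
\]
It is holomorphic for $|\zeta|<\epsilon/16$ and equals $-2\pi it$ at $\zeta=0$.
We claim that $\tau_t+2\pi it$ is bounded on a smaller disk, uniformly in $t\in\N$ and $w^0\in i\R^n$.

Let $\kappa=\lambda_1+\dots+\lambda_n$, which is real and is nonzero by \eqref{eq:N}.
By (b), there is $u\in\mm$ with $Xu=\operatorname{div}X-\kappa$.
The form $\Omega=e^{-u}dz_1\wedge\dots\wedge dz_n$ has Lie derivative $\mathcal L_X\Omega=\kappa\Omega$.
Thus $\alpha=\iota_X\Omega$ satisfies $d\alpha=\kappa\Omega$ and $\iota_Y\alpha=0$, so that $\mathcal L_Y\alpha=\kappa h\alpha$.
It follows that $(F^t)^*\alpha=e^{\kappa\tau_t}\alpha$.
On a hyperplane $w_1=\text{const}$ we have
\[
\alpha=\zeta^n\varrho\,dw_2\wedge\dots\wedge dw_n,\qquad\varrho=f_1\,e^{w_1+\dots+w_n-u(\zeta e^w)}.
\]
Since $F^t$ maps such hyperplanes to such hyperplanes,
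\[
e^{\kappa\tau_t}=\frac{\varrho(w^t)}{\varrho(w^0)}\,\det\Big(\frac{\partial w^t_j}{\partial w^0_l}\Big)_{2\leq j,l\leq n}.
\]
For some $\epsilon_0\in(0,\epsilon/16)$, the function $|\varrho|$ lies between two positive constants on $\{|\zeta|\leq\epsilon_0\}\times B_K$.
By Lemma~\ref{lem:stable}, $\re w^t$ is uniformly bounded for $w^0\in B_1$.
A bound on the real part of a holomorphic function bounds its derivatives in the interior, so the determinant is uniformly bounded for $w^0\in i\R^n$.
Consequently $\kappa(\tau_t+2\pi it)$, which vanishes at $\zeta=0$, has real part uniformly bounded above.
The Borel--Carath\'eodory inequality proves the claim for $|\zeta|\leq\epsilon_0/2$.

\textit{Averaging.}
For $\tau\in\C$, let $\Phi^\tau$ be the germ at $0$ of the time-$\tau$ map of $X$.
Write $r\geq0$ as $2\pi t+r'$ with $t\in\N$ and $0\leq r'<2\pi$.
For $w^0\in i\R^n$ and $\zeta$ near $0$,
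\[
\Phi^{-ir}(\zeta e^{w^0})=\Phi^{-ir'-(\tau_t+2\pi it)}(\zeta e^{w^t}).
\]
On the right, both the time and $e^{w^t}$ are uniformly bounded.
So the right side is holomorphic and bounded by $1$ on a disk $|\zeta|<\epsilon_1$ that does not depend on $r$ or $w^0$.
By Cauchy's estimates in $\zeta$, the part of degree $d$ of $\Phi^{-ir}$ is at most $\epsilon_1^{-d}$ on the unit torus, and hence so is each of its coefficients.
The germs $\Phi^{-ir}$, $r\geq0$, therefore extend to a uniformly bounded family on one polydisk.

We finish with the classical averaging argument of H.~Cartan.
The maps
\[
\Psi_T=\frac1T\int_0^Te^{irA}\Phi^{-ir}\,dr
\]
are uniformly bounded and satisfy $\Psi_T(0)=0$ and $\D_0\Psi_T=I$.
Moreover,
\[
X\Psi_T-A\Psi_T=\frac iT\big(e^{iTA}\Phi^{-iT}-\mathrm{id}\big)\longrightarrow0\qquad(T\to\infty).
\]
By Montel's theorem a subsequence converges, and its limit linearizes $X$.
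This proves (c), and with it Theorem~\ref{th:main}.\qed

\subsection{Proof of Theorem~\ref{th:gevrey}}
Since $M$ is nondecreasing, $\Oo_M$ is invariant under analytic changes of coordinates.
Log-convexity gives $M_dM_{d'}\leq M_{d+d'}$, so the norms $\sum_\beta|\varphi_\beta|\rho^{|\beta|}/M_{|\beta|}$, $\rho>0$, are submultiplicative.
It follows that $\Oo_M$ is a ring, and that $\log\varphi\in\Oo_M$ whenever $\varphi\in\Oo_M$ and $\varphi(0)=1$.

\subsubsection{Proof of the upper bound}
Let $\gamma\leq1$ and $\tau$ be Diophantine constants for $\lambda_j$.
Choose an integer $N\geq1$ with $(\tau+1)/N<\Gamma(M)$.
All eigenvalues are nonresonant, so after a polynomial change of coordinates $X=L+\sum_{l\geq N}Z_l$, where $L$ is diagonal and $Z_l$ is homogeneous and raises degrees by $l$.
The homogeneous parts of a formal principal eigenfunction $\psi$ satisfy $(L-\lambda_j)\psi_d=-\sum_{l\geq N}Z_l\psi_{d-l}$.
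Hence, for some $C\geq1$,
\[
\|\psi_d\|_d\leq\gamma^{-1}d^{\tau+1}\sum_{N\leq l<d}C^l\,\|\psi_{d-l}\|_{d-l}\qquad(d\geq2).
\]
Iterate this down to degree one.
There are at most $2^d$ ways to descend, each with at most $d/N$ steps.
Therefore $\|\psi_d\|_d\leq(2C/\gamma)^d\,d^{(\tau+1)d/N}\|\psi_1\|_1$, and $\psi\in\Oo_M$.\qed

\subsubsection{Proof of the lower bound}
The sequence $M'_d=M_{d+1}/M_1$ is a weight with $\Gamma(M')=0$.
We take $\lambda_3$ as in Lemma~\ref{lem:arith}, which gives the arithmetic assertions, and choose the $n_r$ inductively.
Let $R$ be the formal inverse of the field $X_0$ in \eqref{eq:skew}.

\textit{Choice of $n_{r+1}$.}
Suppose that $n_1,\dots,n_r$ have been chosen.
Put $N=p_r+q_r$ and
\[
\phi=\sum_{\substack{p,q\geq1,\ p+q\leq N\\(p,q)\neq(p_r,q_r)}}\frac{z_1^pz_2^q}{\lambda_3+p-q\sqrt2}.
\]
As $n_{r+1}\to\infty$, we have $\lambda_3\to q_r\sqrt2-p_r$ uniformly in the later choices, and the denominators have nonzero limits.
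So there is a number $B$, depending only on $n_1,\dots,n_r$, with $1+\|\phi\|_N\leq B$ for all large $n_{r+1}$.
Next choose $k\geq1$ with
\begin{equation}\label{eq:k}
k!>(rB^2)^{k(N+1)}M'_{k(N+1)}.
\end{equation}
To see that this is possible, let $d\to\infty$ along a sequence with $\log M'_d=o(d\log d)$ and take $k=\lfloor d/(N+1)\rfloor$; then $\log k!\sim d\log d/(N+1)$.
Finally, choose an odd $n_{r+1}\geq2n_r$ so large that the bound by $B$ holds and $2k\leq H_{r+1}$.
By \eqref{eq:approx}, $k\epsilon_r\leq1$.

\textit{A lower bound for $R$.}
Use the coordinates $z_1,z_2$, and $y=z_3+\phi$, with weights $1,1,N$.
Up to terms that raise the weight, $X_0$ equals
\[
Z=-z_1\partial_{z_1}+\sqrt2\,z_2\partial_{z_2}+(\lambda_3y+z_1^{p_r}z_2^{q_r})\,\partial_y.
\]
Let $l=\lfloor k\lambda_3\rfloor$ and $d=kN+l\leq k(N+1)$.
The monomials $\chi_s=z_1^ly^{k-s}(z_1^{p_r}z_2^{q_r})^s$, $0\leq s\leq k$, have weight $d$, and
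\[
Z\chi_s=\delta_s\chi_s+(k-s)\chi_{s+1},\qquad\delta_s=k\lambda_3-l-s\epsilon_r,\qquad0<|\delta_s|\leq1.
\]
The part of weight $d$ of $R\chi_0$ is $Z^{-1}\chi_0$.
In it, the monomial $\chi_k$, which has ordinary degree $d$, has the coefficient $(-1)^kk!/(\delta_0\cdots\delta_k)$, of modulus at least $k!$.
The substitution $y=z_3+\phi$ and its inverse have norm at most $B^d$ on $\mh/\mh^{d+1}$.
In the coordinates $z$, \eqref{eq:k} therefore gives
\[
\|R\|_d\geq B^{-2d}\,k!>r^dM'_d.
\]
As $r$ is arbitrary, no estimate $\|R\|_d\leq C^dM'_d$ holds for all $d$, either in the coordinates $z$ or in the coordinates $x$.

\textit{Conclusion.}
Let $j\in\{1,2\}$.
By Lemma~\ref{lem:formal}, every formal eigenfunction of $X_b$ with exponent $\lambda_j$ is a multiple of
\[
\frac{x_j}{1+x_j}\,e^{\lambda_jRg_b}.
\]
If this series lies in $\Oo_M$, then $e^{\lambda_jRg_b}\in\Oo_{M'}$, and hence $Rg_b\in\Oo_{M'}$.
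By Lemma~\ref{lem:remez} and the lower bound for $R$, this happens only for $b$ in a set of measure zero.\qed

\end{document}
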